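\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{AS}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\Li}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\OBS}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tih}{\widetilde{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wb}{\overline{w}}
\newcommand{\fine}{\hfill$\blacktriangleleft$}

\begin{document}

\title{A direct proof of the analytical condition for the local identifiability of time varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time varying parameter of an ODE model is identifiable when the inputs and the outputs determine its value. Martinelli gave a necessary and sufficient condition for local identifiability, together with a flow that generates indistinguishable values. This paper proves both statements from the definition of indistinguishability, in about one page and without any theorem on unknown input observability. The proof shows that the indistinguishable sets are coordinate slices. The condition says that the parameter is constant on these slices, and the flow moves inside them. The setting is local, in the state and in time, with constant ranks. The parameters are smooth, or analytic if the model data are analytic. As in the original paper, observable functions are taken to be recoverable from the inputs and outputs along a trajectory. We state this as an assumption and show that it cannot be dropped. We also supply additional terms that some non canonic systems require.
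\end{abstract}

\section{Introduction}\label{SecIntro}

Models made of Ordinary Differential Equations (ODEs) often contain coefficients that change in time in an unknown way. The infection rate of a patient under treatment is an example. Such a coefficient can equally be called a {\it time varying parameter} or an {\it unknown input}. We speak of {\it observability} when the quantity to be inferred from the known inputs and the outputs is a function of the state, and of {\it identifiability} when it is a parameter.

For constant parameters, local identifiability reduces to the observability rank condition \cite{HK}. Other methods are reviewed in \cite{Miao}, and \cite{Borg} gives a recent treatment by symmetries. For time varying parameters, one can append their derivatives to the state \cite{Villa}, or use the theory of unknown input observability \cite{Book,Sara,IF22}. By the second route, Martinelli \cite[Theorem 2]{Source} obtained a condition for the local identifiability of each time varying parameter, and a flow that produces indistinguishable values. We know of no other proof of this theorem. The proof in \cite{Source} has the following ingredients:

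\begin{itemize}
\item A translation of identifiability into a rank condition for an enlarged state, which rests on the earlier theory for unknown inputs and for time varying systems.
\item For non canonic systems, a lemma derived from the convergence of a sequence of codistributions on an infinite extension of the model \cite[Proposition 2]{IF22}.
\item A rank count that determines the observability codistribution of the enlarged state, followed by the computation of its null space.
\end{itemize}

None of them is needed here. This paper makes two contributions:

\begin{enumerate}
\item A direct proof of the condition and of the flow (Theorem \ref{ThMain}), for smooth systems with constant ranks whose observable functions are recoverable along trajectories.
\item An account of what these hypotheses do, by means of counterexamples and of a generic version of the theorem under a weaker hypothesis (Proposition \ref{PropGeneric}).
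\end{enumerate}

Regarding the first contribution, we use the time derivatives $v$ of suitable observable functions as coordinates in place of the unknown inputs. Every derivative of an observable function is then a polynomial in $v,\dot v,\ldots$, and its coefficients turn out to be observable. The observable functions therefore obey a closed ODE driven by $v$, and uniqueness for this ODE produces the indistinguishable trajectories. The proof uses the inverse function theorem, existence and uniqueness for ODEs, and the elementary properties of the shy sets that appear in the definition of indistinguishability.

These ideas have precedents. Trading inputs for output derivatives is the basic step of system inversion \cite{Hirs,Singh}. The same variables $v$ define Martinelli's recent normal form \cite{Normal}, which is the closest later work. It is obtained from an observability algorithm, for analytic systems with a fixed known input. When all the inputs are known, the passage from a polynomial in their derivatives to its coefficients appears in \cite{WS} and in \cite[Theorem 4.1]{DPR}. Matching two trajectories through a common quotient system is the method of \cite{HK} and of bisimulation theory \cite{TP}. What we add is their combination into a proof that needs no algorithm.

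Regarding the second contribution, our statement differs from the wording of \cite{Source} in four respects.

\begin{itemize}
\item Outputs are compared on a short time interval. This is the local notion that rank conditions describe, and it is the one adopted in \cite{IF22}. Definition 1 of \cite{Source} is written for the whole remaining time interval, and we do not prove that version.
\item Unknown inputs are smooth. They can be required to be analytic, as in \cite{Source}, when the model data are analytic (Remark \ref{RemAnalytic}). For other models that requirement can make the statement false.
\item An observable function is described in \cite{Source} both as constant on the indistinguishable sets and as recoverable from the data during a time interval. The two descriptions are not equivalent. We take the first as the definition and a weak form of the second as Assumption \ref{AsRec}.
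\item For non canonic systems we keep some terms that \cite[Lemma 1]{Source} sets to zero. When they vanish, our formulas are those of \cite{Source}.
\end{itemize}

Section \ref{SecProblem} fixes the model and Section \ref{SecCondition} states the results. Section \ref{SecHIV} illustrates them on an HIV model, Section \ref{SecLimits} contains the counterexamples, and Section \ref{SecConclusion} concludes. The formal definitions and the proofs are in the appendix.

\section{Problem and assumptions}\label{SecProblem}

We consider the following system, denoted by $\E$:
\begin{equation}\label{EqSystem}
\left\{\begin{aligned}
\dot x&=g^0(x,t)+\sum_{k=1}^{m_u}f^k(x,t)u_k+\sum_{j=1}^{m_w}g^j(x,t)w_j\\
y&=h(x,t),
\end{aligned}\right.
\end{equation}
where:
\begin{itemize}
\item $(x,t)$ ranges over an open set $\X\subseteq\mathcal{M}_n\times\I$, with $\mathcal{M}_n$ a manifold of dimension $n$ and $\I$ a time interval. The constant parameters are components of the state $x$.
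\item $u\in\R^{m_u}$ is the known input and $y\in\R^p$ is the output.
\item $w\in\R^{m_w}$ collects the time varying parameters.
\end{itemize}
A model that is not affine in its inputs takes this form once the inputs are appended to the state. The set $\X$ may be chosen as small as desired.

\begin{AS}\label{AsSmooth}
The functions $f^k$, $g^j$, $h$ and the unknown inputs are $\mathcal{C}^\infty$. The known inputs are bounded and measurable.
\end{AS}

A {\it motion} is a solution $(x(\cdot),w(\cdot))$ of (\ref{EqSystem}) in $\X$, for some known input, on an interval $[t_0,t_0+\varepsilon)$. Two motions are {\it twins} if they have the same known input and the same output on such an interval.

A known input is {\it exciting} if a relation $a_0+\sum_k a_ku_k=0$ with continuous coefficients, valid almost everywhere on an interval, forces all the coefficients to vanish there. For instance, let the $u_k$ be bounded increasing functions whose sets of jumps are dense and pairwise disjoint. The two one-sided limits at a jump of $u_k$ show that $a_k=0$ at that time. Hence $a_k\equiv0$ for $k\ge1$, and then $a_0\equiv0$. When $m_u=0$ there is nothing to require.

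\section{Analytical condition for local identifiability}\label{SecCondition}

\subsection{Basic concepts}

We recall the notions of \cite{Source,IF22} that enter the statement. Indistinguishability and local identifiability are defined in Appendix \ref{AppDef}.

\subsubsection{Extensions}
An extension of $\E$ is obtained by appending to the state some unknown inputs, each with its derivatives up to a finite order. The next derivatives take their place as unknown inputs. We count $\E$ among its extensions. The {\it $\theta$-state} $(x,w)$ is the state of the extension that appends $w$.

\subsubsection{Observable functions}
A smooth function of the state and of time is observable if it takes equal values at indistinguishable states. This applies to every extension. The $x$-differentials of the observable functions of $\E$ span the {\it observability codistribution} $\OBS$, whose annihilator is $\OBS^\bot$.

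\subsubsection{Reconstructability matrix}
The reconstructability matrix of functions $\lambda_1,\ldots,\lambda_k$ has the entries $\Li_{g^j}\lambda_i$, $j=1,\ldots,m_w$, where $\Li$ is the Lie derivative. For an extension, the $g^j$ are the vector fields that multiply its own unknown inputs.

\subsection{Data of the observability analysis}

The theorem of \cite{Source} concerns a system whose observability analysis has been completed, so that it has reached its highest unknown input degree of reconstructability $m$. The next two assumptions express this. We neither use nor verify the algorithm of \cite{IF22} that is meant to compute these data.

\begin{AS}\label{AsRank}
$\OBS$ has constant rank $r$. There are observable functions $\tih_1,\ldots,\tih_m$ such that the matrix $(\Li_{g^j}\tih_i)_{i,j\le m}$ is invertible on $\X$. In every extension, any reconstructability matrix of observable functions has rank at most $m$.
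\end{AS}

The last requirement is automatic for {\it canonic} systems, which are those with $m=m_w$.

\begin{AS}\label{AsRec}
There is an exciting input $u^*$ for which every observable function $\lambda$ of $\E$ is {\it recoverable}, in the following sense. Fix two states of an extension at a time $t_0$. Drive the first by $u^*$ and by an unknown input outside a suitable shy set. Then, near $t_0$, $\lambda$ takes the same values along this motion and along any twin that starts from the second state.
\end{AS}

This is weaker than the property attributed to observable functions in \cite[Section III-A]{Source}, since it concerns a single known input and allows exceptional unknown inputs.

\subsection{Identifiability of the time varying parameters}

For $i=1,\ldots,m$ and $j=1,\ldots,m_w$ we set
\[
\mu^0_i=\frac{\partial\tih_i}{\partial t}+\Li_{g^0}\tih_i,\qquad \mu^j_i=\Li_{g^j}\tih_i .
\]
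We denote by $\nu$ the inverse of $(\mu^j_i)_{i,j\le m}$, so that $\sum_i\nu^i_j\mu^k_i=\delta^k_j$ for $j,k\le m$. Given a vector field $\xi\in\OBS^\bot$, we set $\xi^\alpha_i=\Li_\xi\mu^\alpha_i$ and
\begin{equation}\label{EqChi}
\chi_j=-\sum_{i=1}^m\nu^i_j\Big(\xi^0_i+\sum_{k=1}^{m_w}\xi^k_iw_k\Big),\quad j\le m,
\end{equation}
with $\chi_j=0$ for $j>m$.

\begin{theorem}\label{ThMain}
Let Assumptions \ref{AsSmooth}--\ref{AsRec} hold.

(a) The parameter $w_j$, $j\le m$, is locally identifiable if and only if, on $\X$,
\begin{align}
\sum_{i=1}^m\nu^i_j\xi^\alpha_i&=0\quad\text{for all }\xi\in\OBS^\bot,\ 0\le\alpha\le m_w,\label{EqCond}\\
\sum_{i=1}^m\nu^i_j\mu^k_i&=0\quad\text{for }m<k\le m_w.\label{EqCondExtra}
\end{align}

(b) Let $\xi\in\OBS^\bot$, fix $t$, and let $(x',w')$ solve
\begin{equation}\label{EqFlow}
\frac{dx'}{d\tau}=\xi(x',t),\qquad \frac{dw'}{d\tau}=\chi(x',w',t)
\end{equation}
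in $\X$ on an interval $\mathcal{U}\ni0$, with the value $(x(t),w(t))$ at $\tau=0$. Then, for every $\tau\in\mathcal{U}$, $(x',w')$ is indistinguishable from $(x(t),w(t))$ at time $t$.
\end{theorem}

\noindent{\bf Proof:} See Appendix \ref{AppMain}.\fine

\begin{rem}\label{RemSource}
Suppose that $m=m_w$ or, more generally, that $\mu^k_i=0$ for $k>m$, as \cite[Lemma 1]{Source} asserts. Then (\ref{EqCondExtra}) is trivially true and $\xi^k_i=0$ for $k>m$. Thus $m_w$ can be replaced by $m$ in (\ref{EqChi}) and (\ref{EqCond}), which gives the condition and the flow of \cite[Theorem 2]{Source}.
\end{rem}

The theorem follows from a description of the indistinguishable sets. Define
\begin{equation}\label{EqV}
v_i=\mu^0_i+\sum_{j=1}^{m_w}\mu^j_iw_j,\qquad i=1,\ldots,m,
\end{equation}
and $\wb=(w_{m+1},\ldots,w_{m_w})$. The variables $(v,\wb)$ can replace $w$, because
\begin{equation}\label{EqW}
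w_j=\sum_{i=1}^m\nu^i_j\Big(v_i-\mu^0_i-\sum_{k>m}\mu^k_iw_k\Big),\quad j\le m.
\end{equation}

A {\it box} is an open subset of $\X$ with coordinates $(t,\gamma,z)$ that range over a product of intervals, where $\gamma=(\gamma_1,\ldots,\gamma_r)$ are observable functions. Since $\OBS$ has constant rank, every point lies in a box. On a box the fields $\partial/\partial z$ span $\OBS^\bot$, so every observable function is a smooth function of $(t,\gamma)$.

\begin{prop}\label{PropSlices}
Let Assumptions \ref{AsSmooth}--\ref{AsRec} hold. Two $\theta$-states over a box are indistinguishable at $t_0$ if and only if they have the same $\gamma$ and the same $v$. In that case, every motion from one of them has a twin from the other.
\end{prop}

\noindent{\bf Proof:} See Appendix \ref{AppSlices}.\fine

\begin{rem}
Proposition \ref{PropSlices} also shows that $w_{m+1},\ldots,w_{m_w}$ are never locally identifiable, and that a constant parameter $Q$ is locally identifiable if and only if $dQ\in\OBS$. If $r=n$, all the $w_j$ are locally identifiable exactly when $m=m_w$. These are the other criteria of \cite{Source}.
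\end{rem}

\begin{rem}\label{RemClosed}
The flow (\ref{EqFlow}) conserves $v$ and $\wb$. Once $x'$ is known, (\ref{EqW}) gives $w'$ without a second integration. Note that part (b) concerns each fixed $t$. The curve $t\mapsto(x',w')$ need not be a motion, since $\xi$ can be multiplied by an arbitrary function.
\end{rem}

\begin{rem}\label{RemAnalytic}
If $f^k$, $g^j$, $h$ and $\tih_i$ are analytic, Theorem \ref{ThMain} remains true when all the unknown inputs, in the definitions and in the assumptions, are required to be analytic. This is proved in Appendix \ref{AppAnalytic}.
\end{rem}

\subsection{Generic identifiability under a weaker assumption}

The next result is not needed for Theorem \ref{ThMain}. It shows that, at generic points, Assumption \ref{AsRec} matters only for $\tih_1,\ldots,\tih_m$. These functions are automatically recoverable when they are outputs or time derivatives of outputs.

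\begin{prop}\label{PropGeneric}
Let Assumptions \ref{AsSmooth} and \ref{AsRank} hold, and let $\tih_1,\ldots,\tih_m$ be recoverable for some exciting input. Then part (b) of Theorem \ref{ThMain} holds. Moreover, (\ref{EqCond}) and (\ref{EqCondExtra}) hold if and only if $w_j$ is locally identifiable at the points $(x,w,t)$ of a dense open set.
\end{prop}

\noindent{\bf Proof:} See Appendix \ref{AppGeneric}.\fine

\section{HIV infection}\label{SecHIV}

The main application in \cite{Source} is the model
\[
\left\{\begin{aligned}
\dot T_U&=\lambda-\rho T_U-\eta(t)T_UV\\
\dot T_I&=\eta(t)T_UV-\delta T_I\\
\dot V&=N\delta T_I-cV\\
y&=(V,\;T_U+T_I),
\end{aligned}\right.
\]
with $x=(T_U,T_I,V,\lambda,\rho,\delta,N,c)$ and $w=\eta$. We work where these quantities are positive, $\delta\ne\rho$, and $\OBS$ has constant rank. The function $\tih_1=\lambda-\rho T_U-\delta T_I$ equals $\dot y_2$, so Proposition \ref{PropGeneric} applies with $m=m_w=1$. Equation (\ref{EqV}) reads
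\[
v=\delta^2T_I-\rho(\lambda-\rho T_U)+(\rho-\delta)T_UV\eta .
\]
We take from \cite[Section IV]{Source} the vector field
\[
\xi=(T_I\delta,\,-T_I\delta,\,0,\,0,\,0,\,\delta(\delta-\rho),\,N\rho,\,0)\in\OBS^\bot .
\]
It gives $\xi^0_1=T_I\delta(\delta-\rho)^2\neq0$. Hence $\eta$ is not locally identifiable, as found in \cite{Source}. By Remark \ref{RemClosed}, its indistinguishable values along the flow of $\xi$ are
\[
\eta'=\frac{v-\delta'^2T_I'+\rho(\lambda-\rho T_U')}{(\rho-\delta')T_U'V}.
\]

\section{Limits of the condition}\label{SecLimits}

\subsection{The additional condition is needed}

Let $\dot x=w_1+w_2$ and $y=x$. Adding $(s(t),-s(t))$ to $w$ turns any motion into a twin, so the observable functions of every extension are invariant under this operation. Their reconstructability matrix has two equal columns if the two inputs are extended to the same order, and a zero column otherwise. Thus Assumptions \ref{AsSmooth}--\ref{AsRec} hold with $m=1$ and $\tih_1=x$. Since $\OBS^\bot=0$, condition (\ref{EqCond}) holds. Yet $w_1$ is not identifiable, and it is (\ref{EqCondExtra}) that detects this.

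\subsection{Recoverability is needed}

Let $y=(x_1,x_2)$ and
\[
\dot x_1=w_1,\quad \dot x_2=x_3w_1+x_4,\quad \dot x_3=w_2,
\]
\[
\dot x_4=x_5,\quad \dot x_5=0 .
\]
Twins satisfy $(x_3-x_3')w_1+x_4-x_4'=0$. If this holds at $t_0$ for a nonshy set of inputs, then $x_3=x_3'$ and $x_4=x_4'$ at $t_0$. So $x_1,\ldots,x_4$ are observable. On the other hand, whenever $w_1(t_0)\ne0$, the formulas
\[
x_5'=x_5+\tau,\quad x_4'=x_4+\tau(t-t_0),\quad x_3'=x_3-\frac{\tau(t-t_0)}{w_1(t)}
\]
define a twin, with $w_2'(t_0)=w_2(t_0)-\tau/w_1(t_0)$. Hence $\OBS$ has rank $4$ and $w_2$ is not locally identifiable. Assumptions \ref{AsSmooth} and \ref{AsRank} hold with $m=m_w=2$ and $\tih=(x_1,x_3)$. All the $\mu^\alpha_i$ are constant, so (\ref{EqCond}) holds too. Only Assumption \ref{AsRec} fails, because $x_3$ is observable but not recoverable.

\subsection{Analytic twins need analytic data}

Let $\dot x_1=w+x_2e^{-1/t^2}$, $\dot x_2=0$ and $y=x_1$, and allow only analytic unknown inputs. A shift of $x_2$ by $\tau$ is compensated exactly by $w'=w-\tau e^{-1/t^2}$. This is admissible near any $t_0\ne0$, so $\partial/\partial x_2\in\OBS^\bot$ everywhere by continuity. It is not admissible at $t_0=0$, where part (b) would therefore fail.

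\section{Conclusion}\label{SecConclusion}

Under Assumptions \ref{AsSmooth}--\ref{AsRec}, and locally in the state and in time, the inputs and outputs determine exactly two things about a $\theta$-state. They are the observable functions of the state and the quantities $v$ in (\ref{EqV}). The condition and the flow of \cite{Source} both follow by differentiating (\ref{EqV}). Recoverability cannot be removed from the hypotheses, but at generic points it is needed only for $\tih_1,\ldots,\tih_m$.

\appendix

Appendix \ref{AppDef} gives the definitions. Appendices \ref{AppSlices} and \ref{AppMain} contain the whole proof of Theorem \ref{ThMain}. The last two parts prove the complements.

\subsection{Definition of identifiability}\label{AppDef}

Let $\W$ be any Banach space of smooth functions $\I\to\R^{m_w}$ that contains the polynomials and on which the maps $w\mapsto w^{(l)}(t)$ are continuous. A Borel subset of $\W$ is {\it shy} if all its translates are null for some measure that is positive and finite on some compact set. Subsets of shy sets are also called shy. A finite union of shy sets is shy, and $\W$ is not shy \cite{HSY}. We need one more fact:

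\begin{itemize}
\item[(S)] A polynomial in finitely many of the numbers $w_j^{(l)}(t_0)$ that vanishes on a nonshy set is the zero polynomial.
\end{itemize}

Indeed, take the Lebesgue measure on the polynomial inputs of degree at most $N$, with $N$ the highest order involved. Every translate of the zero set of a nonzero polynomial meets this space in a proper algebraic subset, which is null.

\begin{df}[Indistinguishability]\label{DefInd}
Two states $a$, $b$ of an extension are indistinguishable at $t_0$ if, for every known input, the motion from $a$ has a twin from $b$ for a nonshy set of unknown inputs of that extension.
\end{df}

\begin{df}[Local identifiability]\label{DefId}
A parameter is locally identifiable at $(x,w,t)$ if it takes a single value on the $\theta$-states of some neighbourhood of $(x,w)$ that are indistinguishable from $(x,w)$ at $t$. It is locally identifiable if this holds for all $(x,t)\in\X$ and all $w$.
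\end{df}

For $\theta$-states, these are Definitions 1 and 3 of \cite{Source}, with the conventions on the time interval and on the inputs stated in Section \ref{SecIntro}.

\subsection{Proof of Proposition \ref{PropSlices}}\label{AppSlices}

We regard $t,x,w,w^{(1)},\ldots$ as independent variables and call a list of their values a {\it jet}. Each function below depends on finitely many of them. Set
\[
D=\frac{\partial}{\partial t}+\Li_{g^0}+\sum_jw_j\Li_{g^j}+\sum_{j,l}w_j^{(l+1)}\frac{\partial}{\partial w_j^{(l)}},
\]
and let $F^k=\Li_{f^k}$, acting at fixed $w,w^{(1)},\ldots$. A motion defines a curve of jets $A(t)$, along which every smooth $\varphi$ is locally Lipschitz and satisfies, almost everywhere,
\begin{equation}\label{EqChain}
\frac{d}{dt}\varphi=D\varphi+\sum_ku_kF^k\varphi .
\end{equation}

We have $v=D\tih$. Set $v^{(l)}=D^lv$ and $\vv=(v,v^{(1)},\ldots)$. Then $v_i^{(l)}$ equals $\sum_j\mu^j_iw_j^{(l)}$ plus a polynomial in the lower derivatives of $w$, with coefficients smooth in $(x,t)$. Solving recursively, we see that $(t,x,\vv,\wb,\wb^{(1)},\ldots)$ are new coordinates on the jets, and that each $w_j^{(l)}$ is polynomial in $\vv,\wb,\wb^{(1)},\ldots$.

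Let $\Lambda$ be the list $(\gamma,\tih)$. Let $\Hf$ consist of $\Lambda$ and of all the functions obtained from it by repeatedly applying $D$ and the $F^k$. It contains the components of $\vv$, and its elements are polynomial in $\vv,\wb,\wb^{(1)},\ldots$.

\vskip.1cm
\noindent{\bf Step 1: twins agree on $\Hf$.}
Call a pair of twins {\it good} if its known input is $u^*$ and the functions in $\Lambda$ agree along the two motions near $t_0$. By Assumption \ref{AsRec}, two indistinguishable states of any extension are the starting points of a good pair for a nonshy set of unknown inputs.

Suppose that $\varphi$ agrees along a good pair, and subtract the two identities (\ref{EqChain}). Since $u^*$ is exciting, $D\varphi$ and all the $F^k\varphi$ agree as well. So all of $\Hf$ agrees along a good pair. In particular, indistinguishable $\theta$-states have the same $\gamma$ and the same $v$.

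\vskip.1cm
\noindent{\bf Step 2: each $P\in\Hf$ is a polynomial in $\vv$ whose coefficients are observable functions of $\E$.}
Write $P=\sum_\beta c_\beta\vv^\beta$. Let $\E_\sigma$ be the extension that appends $\wb,\ldots,\wb^{(\sigma-1)}$, with $\E_0=\E$. Take the least $\sigma$ for which all the $c_\beta$ are functions of $t$ and of the state of $\E_\sigma$.

Let $a$, $b$ be indistinguishable states of $\E_\sigma$ at $t_0$. Both $P$ and $\vv$ agree along a good pair, so
\[
\sum_\beta\big(c_\beta(a)-c_\beta(b)\big)\,\vv(A(t_0))^\beta=0
\]
for a nonshy set of unknown inputs, where $A$ is the motion from $a$. By (S), this holds for all of them. The derivatives of $w_1,\ldots,w_m$ at $t_0$ can be chosen to give arbitrary values to finitely many components of $\vv$. Hence $c_\beta(a)=c_\beta(b)$. Also $\tih(a)=\tih(b)$, because a good pair exists. So the $c_\beta$ and the $\tih_i$ are observable functions of $\E_\sigma$.

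Suppose that $\sigma\ge1$. Then $e=\partial c_\beta/\partial w_k^{(\sigma-1)}$ is nonzero somewhere, for some $\beta$ and some $k>m$. In the reconstructability matrix of $\tih_1,\ldots,\tih_m,c_\beta$, the columns of the inputs $w_1,\ldots,w_m,w_k^{(\sigma)}$ form the block
\[
\begin{bmatrix}(\mu^j_i)_{i,j\le m}&0\\ *&e\end{bmatrix}.
\]
Its rank is $m+1$, which contradicts Assumption \ref{AsRank}. Therefore $\sigma=0$, as claimed.

The output $h$ is observable by definition. We conclude that, on the box,
\begin{equation}\label{EqClosed}
h,\ D\gamma,\ F^k\gamma,\ F^kv^{(l)}\ \text{ are functions of }(t,\gamma,\vv).
\end{equation}

\noindent{\bf Step 3: construction of the twin.}
This step uses only (\ref{EqClosed}). Let $(x_a,w_a)$ and $(x_b,w_b)$ have the same $\gamma$ and the same $v$ at $t_0$. Let $A$ be any motion from the first, with any known input $u$. In (\ref{EqSystem}), substitute $\wb=\wb_b$ and the expressions (\ref{EqW}) with $v=v(A(t))$. Let $x_B(t)$ solve the resulting ODE from $x_b$, and consider the curve of jets given in the new coordinates by
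\[
B(t)=\big(t,\;x_B(t),\;\vv(A(t)),\;\wb_b,\;0,\;0,\ldots\big).
\]
By construction, (\ref{EqChain}) holds along $B$ for the coordinates $t$, $x$ and $\wb^{(l)}$, and hence for $\gamma$. By (\ref{EqClosed}), $\gamma(A(t))$ and $\gamma(B(t))$ solve the same ODE, driven by $u(t)$ and $\vv(A(t))$, with the same initial value. They therefore coincide as long as both curves stay over the box. So $A$ and $B$ have the same $(t,\gamma,\vv)$, and in particular the same output.

It remains to see that $B$ comes from a smooth unknown input. For $\varphi=v^{(l)}$, each side of (\ref{EqChain}) is the same along $B$ as along $A$, by (\ref{EqClosed}) and $Dv^{(l)}=v^{(l+1)}$. Thus (\ref{EqChain}) holds along $B$ for all the new coordinates, and by the chain rule for every $\varphi$. The choice $\varphi=w^{(l)}$ gives $\frac{d}{dt}w^{(l)}(B)=w^{(l+1)}(B)$ almost everywhere, for all $l$. All these functions are locally Lipschitz, so $w_B=w(B)$ is smooth. Finally, $w_B(t_0)=w_b$ by (\ref{EqW}). Hence $(x_B,w_B)$ is a twin of $A$ from $(x_b,w_b)$. Since $\W$ is not shy, the two $\theta$-states are indistinguishable.\fine

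\subsection{Proof of Theorem \ref{ThMain}}\label{AppMain}

By (\ref{EqV}) and (\ref{EqChi}), the derivative of $v_i$ along the vector field $(\xi,\chi)$ is
\[
\xi^0_i+\sum_{k=1}^{m_w}\xi^k_iw_k+\sum_{j=1}^m\mu^j_i\chi_j=0 .
\]
So $(\xi,\chi)$ is the field that moves $x$ along $\xi$ and keeps $(v,\wb)$ fixed.

(a) By Proposition \ref{PropSlices}, in the coordinates $(\gamma,z,v,\wb)$ the indistinguishable sets over a box are the slices on which $\gamma$ and $v$ are constant. Hence $w_j$ is locally identifiable if and only if its derivatives with respect to $z$ and $\wb$ vanish identically. Its derivative along $\xi\in\OBS^\bot$ is $\chi_j$. This is affine in $w$, so it vanishes identically exactly when (\ref{EqCond}) holds. By (\ref{EqW}), its derivative with respect to $w_k$, $k>m$, is $-\sum_i\nu^i_j\mu^k_i$, which gives (\ref{EqCondExtra}).

(b) The flow (\ref{EqFlow}) conserves $v$ and all the observable functions. Divide the arc between $0$ and $\tau$ into finitely many arcs, each lying over a box. By Proposition \ref{PropSlices}, every motion from one end of such an arc has a twin from the other end. This relation is transitive, which proves the claim.\fine

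\subsection{Proof of Remark \ref{RemAnalytic}}\label{AppAnalytic}

Take for $\W$ a space of analytic functions. The only new point is that $w_B$ in Step 3 is analytic when the unknown input $w_A$ of $A$ is. With $w_A$ and $\wb_b$ fixed, the formula for $B(t)$ has the form $\Phi(t,x_A(t),x_B(t))$, where $\Phi$ does not depend on $u$. Let $G$ be the analytic vector field that governs $(t,x_A,x_B)$ when $u=0$, and let $\psi=w\circ\Phi$.

The identity $\Li_G(\varphi\circ\Phi)=(D\varphi)\circ\Phi$ holds for each new coordinate $\varphi$, hence for all $\varphi$. Therefore, for any known input,
\[
w_B^{(l)}(t)=(\Li_G^l\psi)(t,x_A(t),x_B(t)).
\]
The Cauchy estimates for $\psi$ composed with the analytic flow of $G$ give $|\Li_G^l\psi|\le C^{l+1}l!$ near the initial point. So $w_B$ is analytic.\fine

\subsection{Proof of Proposition \ref{PropGeneric}}\label{AppGeneric}

Take $\Lambda=(h,\tih)$ in Appendix \ref{AppSlices}. These functions are recoverable, so Steps 1 and 2 apply to the corresponding set $\Hf$. We work in the new coordinates.

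Fix a nonempty open set of points $(x,w,t)$. Choose a jet over it and functions $P=(P_1,\ldots,P_s)$ in $\Hf$ whose $x$-differentials are independent at this jet, with $s$ as large as possible. Complete $(t,P,\vv)$ to coordinates on a product neighbourhood of the jet. By maximality, $\Hf$ is contained there in the ring $\mathcal{A}$ of smooth functions of $(t,P,\vv)$. It follows that $\mathcal{A}$ is stable under $D$ and the $F^k$.

The ring $\mathcal{A}$ is also stable under $\partial/\partial v_i^{(l)}$ for large $l$, since $P$ does not depend on that variable. The commutation rule
\[
\Big[\frac{\partial}{\partial v_i^{(l+1)}},\,D\Big]=\frac{\partial}{\partial v_i^{(l)}}
\]
extends this to all $l\ge0$, by descending induction. By Taylor's formula in $\vv$, $\mathcal{A}$ contains the coefficients of the polynomials $P_1,\ldots,P_s$. Choose $s$ of them, $c=(c_1,\ldots,c_s)$, with independent $x$-differentials. Near the jet, $\mathcal{A}$ is then the ring of functions of $(t,c,\vv)$.

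Thus (\ref{EqClosed}) holds near the jet with $c$ in place of $\gamma$. The functions in (\ref{EqClosed}) are polynomial in the input variables, so it holds for all values of these variables. By Step 3, nearby states with the same $c$ are indistinguishable. The $c_i$ are observable by Step 2, so their differentials span $\OBS$ locally and we may take $\gamma=c$ there.

Conversely, take two indistinguishable $\theta$-states close to the chosen point. By Step 1, they have the same $v$. By (S), as in Step 2, their states give the same value to $P$ for every $\vv$ that begins with this $v$. Taking $\vv$ close to the chosen jet and using $c_i\in\mathcal{A}$, we find that they have the same $c$.

The initial open set was arbitrary. So the description in Proposition \ref{PropSlices} holds near each point of a dense open set. Furthermore, (\ref{EqClosed}) states that certain partial derivatives vanish, and by continuity it holds on every box. Step 3, and with it part (b), is therefore valid everywhere.

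If (\ref{EqCond}) and (\ref{EqCondExtra}) hold, Appendix \ref{AppMain} gives local identifiability on the dense open set. If one of them fails, $w_j$ has a nonzero derivative along the slices on a nonempty open set. By Step 3, it is not locally identifiable at any point of that set.\fine

\begin{thebibliography}{99}

\bibitem{Source} A. Martinelli, ``General analytical condition to nonlinear identifiability and its application in viral dynamics,'' arXiv:2305.01060, 2023.

\bibitem{HK} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' {\it IEEE Trans. Autom. Control}, vol. 22, pp. 728--740, 1977.

\bibitem{Miao} H. Miao, X. Xia, A. S. Perelson, and H. Wu, ``On identifiability of nonlinear ODE models and applications in viral dynamics,'' {\it SIAM Review}, vol. 53, pp. 3--39, 2011.

\bibitem{Borg} J. G. Borgqvist, A. P. Browning, F. Ohlsson, and R. E. Baker, ``Framing local structural identifiability and observability in terms of parameter-state symmetries,'' arXiv:2603.11387, 2026.

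\bibitem{Villa} A. F. Villaverde, N. Tsiantis, and J. R. Banga, ``Full observability and estimation of unknown inputs, states and parameters of nonlinear biological models,'' {\it J. R. Soc. Interface}, vol. 16, 2019.

\bibitem{Book} A. Martinelli, {\it Observability: A New Theory Based on the Group of Invariance}. SIAM, 2020.

\bibitem{Sara} M. A. Sarafrazi, \"U. Kotta, and Z. Bartosiewicz, ``On the stopping criteria in nonlinear unknown input observability condition,'' {\it IEEE Trans. Autom. Control}, 2022, doi:10.1109/TAC.2022.3160133.

\bibitem{IF22} A. Martinelli, ``Nonlinear unknown input observability and unknown input reconstruction: The general analytical solution,'' {\it Information Fusion}, vol. 85, 2022; arXiv:2201.07610.

\bibitem{Hirs} R. M. Hirschorn, ``Invertibility of multivariable nonlinear control systems,'' {\it IEEE Trans. Autom. Control}, vol. 24, pp. 855--865, 1979.

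\bibitem{Singh} S. N. Singh, ``A modified algorithm for invertibility in nonlinear systems,'' {\it IEEE Trans. Autom. Control}, vol. 26, pp. 595--598, 1981.

\bibitem{Normal} A. Martinelli, ``Structural foundations of nonlinear systems with unknown inputs: The UID-induced normal form and minimal-sensing structure-from-motion,'' arXiv:2610.05939, 2026.

\bibitem{WS} Y. Wang and E. D. Sontag, ``On two definitions of observation spaces,'' {\it Systems \& Control Letters}, vol. 13, pp. 279--289, 1989.

\bibitem{DPR} A. Demin, G. Pogudin, and C. Rackauckas, ``Observable functions of rational ODE models and how to find them,'' arXiv:2609.06134, 2026.

\bibitem{TP} P. Tabuada and G. J. Pappas, ``Bisimilar control affine systems,'' {\it Systems \& Control Letters}, vol. 52, pp. 49--58, 2004.

\bibitem{HSY} B. R. Hunt, T. Sauer, and J. A. Yorke, ``Prevalence: a translation-invariant `almost every' on infinite-dimensional spaces,'' {\it Bull. Amer. Math. Soc.}, vol. 27, pp. 217--238, 1992.

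\end{thebibliography}

\end{document}
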